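# When Diversity Cannot Remove the Shortcut: How Positional Frequencies Shape Algorithm Selection in Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kawata et al. proved that a transformer with one-hot positions, trained on trigger-output copying, prefers an induction head to a positional shortcut once the number of pretraining lengths is comparable to the number $M$ of triggers. We ask for which positional encodings length diversity has this effect, and answer the question for all shift-invariant encodings. Diversity works for every $M$ if and only if the spectrum has no nontrivial pair of atoms one octave apart. Such a pair carries a component of the shortcut that is the same under every length distribution. For the standard sinusoidal encoding with base $B$, context length $L\ll B$ and sufficiently large dimension, the best length distribution handles $\Theta(\log^2B/\log(B/L))$ triggers, against $\Theta(L)$ for one-hot positions. In the opposite direction, we construct a well-separated encoding of dimension $O(\log L)$ for which one distribution on polylogarithmic lengths cancels the shortcut exactly and handles any number of triggers. A similar separation holds for max-margin attention.

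## 1 Introduction

An attention head can locate a token by its content or by its position. Induction heads [OEN+22] use content: they find an earlier copy of the current token and return its successor. When the training data also make the answer's position predictable, the two strategies fit equally well, and they differ only out of distribution (OOD).

**Motivation.** Kawata et al. [KSB+25] analyze this competition on sequences whose answer always lies at the midpoint. With one-hot positions, each length needs its own parameter to point to its midpoint. Spreading the data over many lengths weakens each such parameter, and the induction head wins when a *max-sum ratio* of the length distribution falls below $\Theta(1/M)$.

However, "attend to the midpoint" is a single rule. An encoding that shares features across positions could let different lengths reinforce this rule, or make their contributions cancel. This suggests the following question.

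> *For which positional encodings does length diversity remove the shortcut, and how long must the pretraining sequences be?*

### 1.1 Our Contributions

**Octave Resonance.** Halving a position doubles a frequency. We show that this is the only obstruction: diversity can overcome any number of triggers exactly when the encoding has no nontrivial pair of frequencies $(\xi,2\xi)$ (Theorem 4).

**Main Findings.** The table gives the largest $M$ for which some length distribution within context length $L$ yields OOD generalization. All positional vectors have norm one.

| Encoding | Largest number of triggers | Reference |
|---|---|---|
| One-hot | $\Theta(L)$ | [KSB+25] |
| Dyadic frequencies, dimension $d$, $L\gtrsim d^2$ | $O(d^2)$ | Theorem 4 |
| Standard sinusoidal, base $B\gtrsim L$, $d\gtrsim\sqrt L\log B$ | $\Theta(\log^2B/\log(B/L))$ | Theorem 6 |
| Random frequencies, $d=O(\log L)$ | unlimited, using lengths $O(\log^6L)$ | Corollary 8 |

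The linear tradeoff between context length and number of triggers can therefore become exponential, or disappear. Theorem 9 separates dyadic from non-resonant encodings for the max-margin solution as well.

### 1.2 Related Works

The task, architecture and algorithm are those of [KSB+25], the closest work. Our gradient computation follows theirs and [BCB+23].

Barbero et al. [BVP+24] and Urrutia et al. [UAS+26] relate rotary frequencies to positional and symbolic heads. Singh et al. [SMR26] and Han et al. [HCW26] study whether positional rules, such as a fixed offset, transfer to longer inputs under different encodings. Nevermann and Gros [NG26] experimentally vary both the encoding and the diversity of copying distances. To our knowledge, no earlier work characterizes the encodings for which diversity removes a shortcut.

Our averaging argument is a two-variable form of Wiener's lemma [Kat04]. The cancelling weights adapt least-squares quadrature [Huy09], and random frequencies go back to [RR07]. The max-margin formulation of attention is due to [TLTO23].

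## 2 Problem Setting

**Notations.** We write $[a:b]=\{a,\dots,b\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. The distance from $\theta$ to $2\pi\mathbb Z$ is $|\theta|_{\mathbb T}$. Logarithms are natural. Unless stated otherwise, $C$, $c$ and the constants in $O(\cdot)$ are absolute.

### 2.1 Data Generating Process

The vocabulary $[1:N]$ consists of the triggers $[1:M]$ and a set $F$ of $n=N-M\ge M$ other tokens. An input with subtext lengths $\ell_1,\ell_2\ge1$ is

$$z=(\ell_1\text{ tokens of }F,\ w,\ o,\ \ell_2\text{ tokens of }F,\ w),$$

where $w$ is a trigger and $o\in F$ is the label. A test input is any such sequence of length $T'=\ell_1+\ell_2+3\le L-1$. Its answer is at position $t_*=\ell_1+2$.

In pretraining, $\ell_1=\ell_2=\ell$ is drawn from a distribution $q$ on $[4:U]$, where $2U+3\le L-1$. The trigger, the label and the remaining tokens are independent and uniform in their ranges. The length is $T_\ell=2\ell+3$, and the answer is at the midpoint $\ell+2$. Put

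$$\tau=\sum_\ell q_\ell/T_\ell,\qquad \mu_\ell=q_\ell/(\tau T_\ell),\qquad \hat\mu(\theta)=\sum_\ell\mu_\ell e^{i\theta\ell}.$$

The max-sum ratio of [KSB+25] equals $\max_\ell\mu_\ell$ up to a factor $11/8$.

### 2.2 Gradient-based Training with General Positional Encodings

**Definition 1.** A *shift-invariant encoding* is a sequence of unit vectors with

$$\langle p_s,p_t\rangle=k(s-t)=\int_{\mathbb T}e^{i\omega(s-t)}\,d\nu(\omega),$$

where $\nu$ is a symmetric probability measure. We exclude the degenerate case $\nu\{\pi\}=1$.

One-hot positions correspond to uniform $\nu$. The *sinusoidal* encoding with distinct frequencies $\omega_1,\dots,\omega_m\in(0,\pi)$ is $p_t=m^{-1/2}(\cos\omega_jt,\sin\omega_jt)_{j\le m}$. It has dimension $d=2m$, and $\nu$ is uniform on $\Omega=\{\pm\omega_j\}$.

**Architecture and Algorithm.** Tokens are embedded as $x_t=(p_t;e_{z_t};e_{z_{t-1}})$, with $e_{z_0}=0$. The logits on an input of length $T$ are

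$$W_V\sum_{t\le T}s_tx_t,\qquad s=\mathrm{Softmax}\big((x_t^\top W_{KQ}x_T)_{t\le T}\big).$$

Both matrices start at zero. As in [KSB+25], we take one gradient step on the population cross-entropy for $W_V$, with rate $\eta_V\in(0,1]$. We then take one step for $W_{KQ}$, with rate $\eta_{KQ}>0$.

**Definition 2.** Fix the encoding, $q$, $L$ and $M$.

- Training *succeeds* if, for all large $N$, every $\eta_V$ and all sufficiently large $\eta_{KQ}$, the label has the strictly largest logit in $F$ on every test input.
- Training *fails* if, for all large $N$ and all learning rates, some test input gives another token of $F$ a strictly larger logit than the label.

**Remark 1.**

- Throughout, $N\ge CM^2U^2$ is large enough. The constant depends on $\nu$ only in Theorem 4(b).
- We decode within $F$ because triggers are never labels. The failure results hold a fortiori when decoding over the whole vocabulary. So do the success claims of Theorem 6 and Corollary 8 (Appendix D).

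## 3 Main Result: Spectrum-driven Transition Between Mechanisms

### 3.1 Resonant vs. Non-resonant Encodings

**Definition 3.** The *resonance index* of an encoding is

$$\rho=\sum_{\xi\in\mathbb T}\nu\{\xi\}\,\nu\{2\xi\}\,\sin^2(2\xi).$$

**Theorem 4 (Octave Criterion).**

- **(a)** Suppose $\rho>0$. There is $L_0(\nu)$ such that, if $L\ge L_0$ and $M\ge12/\rho$, training fails for **every** $q$. The error occurs on an input with $\ell_2=\ell_1+2$.
- **(b)** Suppose $\rho=0$. For every $M$ there is $R_0(\nu,M)>0$ such that training succeeds, for any $L$, whenever $\mu$ is unimodal and $\max_\ell\mu_\ell\le R_0$.

Part (b) covers uniform distributions on $[K:2K-1]$ for large $K$. In part (a), moving the answer one place from the midpoint already causes an error.

**Example 1.** The *dyadic* encoding has $\omega_j=\pi/2^j$ for $1\le j\le m$, with $m\ge2$. Octave-spaced features of this kind are used in [MST+20]. Here $\rho\ge1/(2m^2)$ and $L_0=O(m^2)$. With $L=2^m$ large, no length distribution handles $24\log_2^2L$ triggers, although the max-sum ratio can be as small as $O(1/L)$.

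### 3.2 Mechanism of Resonance

Let $a_\ell=p_{\ell+2}+p_{\ell+3}-\frac2{T_\ell}\sum_{s\le T_\ell}p_s$, and define

$$S(t,T')=\sum_\ell\mu_\ell\langle p_t,a_\ell\rangle\,k(T'-T_\ell),\qquad b(t)=\sum_\ell\mu_\ell\langle p_t,a_\ell\rangle,$$

$$I(T')=\sum_\ell\mu_\ell\Big(1-\frac2{T_\ell}\Big)\big(1+k(T'-T_\ell)\big),\qquad Q(T')=\sum_\ell\frac{4\mu_\ell}{T_\ell}\big(1+k(T'-T_\ell)\big).$$

**Lemma 5.** Let $\kappa=\eta_V\eta_{KQ}\tau^2/(nM)$. On every test input,

$$\frac{x_t^\top W_{KQ}x_{T'}}{\kappa}=\underbrace{M\,S(t,T')}_{\text{shortcut}}+\underbrace{I(T')\,1_{t=t_*}}_{\text{induction}}+\,b(t)-Q(T')\,1_{t\in\{t_*-1,T'\}}+O\Big(\frac{M^2U^2}N\Big).$$

The functions $I$, $b$ and $Q$ are bounded, so the question is whether $q$ can reduce the variation of $S$ in $t$ to order $1/M$. Let

$$D_\ell(\omega)=\frac1{T_\ell}\sum_{|h|\le\ell+1}e^{i\omega h}=\frac{\sin(T_\ell\omega/2)}{T_\ell\sin(\omega/2)},\qquad \Gamma(\omega,\xi)=\sum_\ell\mu_\ell\,e^{i(\omega-2\xi)\ell}\big(1+e^{i\omega}-2D_\ell(\omega)\big).$$

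Then $|\Gamma|\le4$, and substituting Definition 1 gives

$$S(t,T')=\iint\Gamma(\omega,\xi)\,e^{-i\omega(t-2)+i\xi(T'-3)}\,d\nu(\omega)\,d\nu(\xi),\qquad b(t)=\int\Gamma(\omega,0)\,e^{-i\omega(t-2)}\,d\nu(\omega).\tag{1}$$

When $\omega\ne2\xi$, different lengths contribute different phases, which can cancel. When $\omega=2\xi$, the phases agree. Since $D_\ell$ is real,

$$\operatorname{Im}\Gamma(2\xi,\xi)=\sin2\xi\qquad\text{for every length distribution.}\tag{2}$$

### 3.3 Tradeoff between Context Length and Number of Triggers

The standard encoding [VSP+17] has frequencies $B^{-j/m}$ for $0\le j<m$. For $B=10^4$ it has $\rho=0$, since $2$ is not a rational power of $10$. Its spectrum nevertheless approximates the measure $d\omega/\omega$, which is invariant under doubling. Diversity therefore acts very slowly at lengths below $B$.

**Theorem 6 (Standard Encoding).** Suppose $L\ge C$, $B\ge CL$ and $m\ge C\sqrt L\log B$. Put

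$$M_*=\frac{\log^2B}{\log(B/L)}.$$

- **(a)** If $M\ge960M_*$, training fails for every $q$.
- **(b)** If $M\le cM_*$, training succeeds for $q$ uniform on $[K:2K-1]$, where $K=\lfloor L/5\rfloor$.

In this regime, if $B$ is polynomial in $L$, handling $M$ triggers requires $L\ge\exp(\Omega(\sqrt M))$.

Other frequencies do much better than one-hot positions. For a sinusoidal encoding, list the point $0$ and the $d^2$ points $\omega-2\xi$ with $(\omega,\xi)\in\Omega^2$. Let $\delta$ be the least distance in $\mathbb T$ between two entries of this list.

**Theorem 7 (Exact Cancellation).** Suppose $\delta>0$ and $K\ge Cd^2/\delta$. There is a distribution $q$ on $[K:2K-1]$ for which $S\equiv0$. With this one distribution, training succeeds for **every** $M$ and every $L\ge4K+2$.

**Corollary 8.** For every large $L$ there is a sinusoidal encoding of dimension $O(\log L)$ with two properties:

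- $\|p_s-p_t\|\ge1$ for all distinct $s,t\le L$;
- one distribution on lengths $O(\log^6L)$ makes training succeed for every $M$.

The first property shows that the gain does not come from discarding positional information. The quadratic forward-pass cost per pretraining sequence is $O(\log^{12}L)$, whereas the optimal one-hot distribution of [KSB+25] costs $\Theta(M^2)$.

## 4 Beyond One Step: Max-margin Attention

For a set $\mathcal S$ of pretraining subtext lengths, let $W^{\rm mm}$ minimize $\|W\|_F$ subject to

$$(x_{\ell+2}-x_t)^\top Wx_{T_\ell}\ge1\quad\text{for all pretraining inputs with }\ell\in\mathcal S\text{ and all }t\ne\ell+2.$$

The pure induction head $W^{\rm ind}=\sum_{w\le M}(0;0;e_w)(0;e_w;0)^\top$ gives score $1$ to the answer and $0$ to every other position. It is therefore feasible.

**Theorem 9.**

- **(a)** Take the dyadic encoding with $L\le2^m$ and $M>384m^3$, and any $\mathcal S$. On every test input whose length occurs in pretraining, $W^{\rm mm}$ gives its highest score to the midpoint, wherever the answer is.
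- **(b)** Take a sinusoidal encoding with $\rho=0$. There is $K_0$, depending only on the frequencies, such that if $\mathcal S$ contains $K_0$ consecutive integers, then for every $M$,
$$\|W^{\rm mm}-W^{\rm ind}\|_F^2\le6M/\sqrt n.$$
If also $n>(216M)^2$, the answer has the highest score on every test input. For the encoding of Corollary 8, $K_0=O(\log^6L)$.

## 5 Conclusion

The effect of length diversity depends on how the positional spectrum behaves under doubling. An exact octave leaves a shortcut that no length distribution removes. The standard spectrum allows only polylogarithmically many triggers, and generic frequencies allow exact cancellation.

Our results have several limitations. They concern the population loss, and the constants are too large to give numerical predictions at $B=10^4$. Theorem 6 does not cover dimensions below $\sqrt L\log B$. Theorem 9 describes the max-margin solution, and we do not prove that gradient descent converges to it. Learned encodings, and deeper networks whose nonlinearities could create the missing octave, remain to be studied.

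## A Population Gradients

### A.1 Proof of Lemma 5

**Value matrix.** Let $\bar x=T^{-1}\sum_tx_t$ and $\beta=n^{-1}\sum_{u\in F}e_u$. At initialization both softmaxes are uniform, so $W_V=\eta_V\mathbb E[(e_o-\mathbf 1/N)\bar x^\top]$. The label enters $\bar x$ once in each token block, so

$$\mathbb E[\bar x\mid o]-\mathbb E\bar x=\tau\,(0;e_o-\beta;e_o-\beta).$$

For a vector $x$, let $y$ be the sum of its two token blocks. It follows that, for $u\in F$ and $w\le M$,

$$(W_Vx)_u=\frac{\eta_V}n\Big[\tau\big(y_u-\langle\beta,y\rangle\big)+\frac MN\langle\mathbb E\bar x,x\rangle\Big],\qquad(W_Vx)_w=-\frac{\eta_V}N\langle\mathbb E\bar x,x\rangle.\tag{3}$$

**Key-query matrix.** Differentiating at $W_{KQ}=0$ gives

$$W_{KQ}=\eta_{KQ}\,\mathbb E\Big[\frac1T\sum_tr_t\,(x_t-\bar x)x_T^\top\Big],\qquad r_t=\big\langle e_o-\mathrm{Softmax}(W_V\bar x),\,W_Vx_t\big\rangle.$$

By (3) all logits are $O(1)$, so every entry of this softmax is $O(1/N)$. Using (3) again,

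$$r_t=\frac{\eta_V}n\Big[\tau\big(1_{z_t=o}+1_{z_{t-1}=o}\big)+O(M/N)\Big].$$

The two indicators add up to $1_{t\in\{\ell+2,\ell+3\}}$ plus a nonnegative term of mean at most $2/n$. Since $\tau\ge1/(2U+3)$, we obtain, in operator norm,

$$\frac{W_{KQ}}\kappa=M\sum_\ell\mu_\ell\,\mathbb E\big[(x_{\ell+2}+x_{\ell+3}-2\bar x)x_{T_\ell}^\top\,\big|\,\ell\big]+O(M^2U^2/N).$$

Let $x'_t$ be the embeddings of a test input with trigger $w'$. For a pretraining input with trigger $w$,

$$\langle x'_t,x_{\ell+2}+x_{\ell+3}-2\bar x\rangle=\langle p_t,a_\ell\rangle+1_{w=w'}\Big[\Big(1-\frac2{T_\ell}\Big)1_{t=t_*}-\frac4{T_\ell}1_{t\in\{t_*-1,T'\}}\Big]+E_1,$$

$$\langle x_{T_\ell},x'_{T'}\rangle=k(T'-T_\ell)+1_{w=w'}+E_2.$$

The terms $E_1,E_2$ come from coincidences between tokens of $F$. They are bounded and satisfy $\mathbb E|E_i|=O(1/n)$. Multiplying the two expressions and using $\Pr(w=w')=1/M$ proves the lemma. ∎

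### A.2 From Scores to Predictions

**Lemma 10.**

- **(i)** Training succeeds if $\min I-2M\max|S|-2\max|b|\ge g>0$, where the extrema are over arguments in $[1:L-1]$.
- **(ii)** Training fails if, for some test subtext lengths, a position $t\le T'$ with $t\notin\{t_*,t_*+1\}$ has $M\big(S(t,T')-S(t_*,T')\big)\ge12$.

**Proof.** By (3), the logits in $F$ are ordered like the entries of the vector $y$ associated with $x=\sum_ts_tx_t$.

(i) Take $N\ge CM^2U^2/g$. Since $Q\ge0$, Lemma 5 shows that position $t_*$ leads by at least $\kappa g/2$. For large $\eta_{KQ}$ we get $s_{t_*}>2/3$. Then $y_o\ge s_{t_*}>2(1-s_{t_*})\ge y_u$ for every other $u\in F$.

(ii) We have $|b|\le4$, $I\le2$ and $Q\le8/11$. Lemma 5 therefore gives $s_t>s_{t_*}$ when $N\ge CM^2U^2$. Fill both subtexts with one token $u\ne o$. Every position except $t_*$ then has $u$ as its current or previous token. Hence $y_u\ge s_t+s_{t_*+1}>s_{t_*}+s_{t_*+1}=y_o$. ∎

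## B Proof of Theorem 4

We repeatedly use $|\sin(\theta/2)|\ge|\theta|_{\mathbb T}/\pi$. It implies that the average of $e^{i\theta j}$ over $J$ consecutive integers has modulus at most $\pi/(J|\theta|_{\mathbb T})$.

Only countably many $\xi$ have $\nu\{2\xi\}>0$, so Fubini's theorem gives

$$\iint_{\omega=2\xi}\sin^2\omega\,d\nu(\omega)\,d\nu(\xi)=\rho.\tag{4}$$

**(a)** For $j\ge2$, take $(\ell_1,\ell_2)=(j-1,j+1)$. Then $T'=2j+3$ and $t_*=j+1$. By (1),

$$\Delta_j:=S(t_*+2,T')-S(t_*,T')=\operatorname{Re}\iint(-2i\sin\omega)\,\Gamma(\omega,\xi)\,e^{-i(\omega-2\xi)j}\,d\nu\,d\nu.$$

By (2) and (4), the set $\{\omega=2\xi\}$ contributes exactly $2\rho$. Averaging over $j\in[2:J+1]$ gives

$$\frac1J\sum_j\Delta_j\ge2\rho-\mathcal E_J,\qquad\mathcal E_J=\iint_{\omega\ne2\xi}8|\sin\omega|\min\Big(1,\frac\pi{J|\omega-2\xi|_{\mathbb T}}\Big)\,d\nu\,d\nu.$$

The error $\mathcal E_J$ does not depend on $q$, and it tends to zero by dominated convergence. Choose $J$ with $\mathcal E_J\le\rho$ and put $L_0=2J+6$. Some $j$ then has $\Delta_j\ge\rho$, and Lemma 10(ii) applies.

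For Example 1, the atoms $\xi=\pm\pi/4$ give $\rho\ge1/(2m^2)$. Pairs with $\omega\ne2\xi$ satisfy $|\omega-2\xi|_{\mathbb T}\ge|\omega|/2$. Hence $\mathcal E_J\le16\pi/J$, and $J=O(m^2)$ suffices.

**(b)** Consider any sequence of unimodal distributions with $R=\max_\ell\mu_\ell\to0$. Summation by parts gives $|\hat\mu(\theta)|\le\pi R/|\theta|_{\mathbb T}$. Also $\sum_\ell\mu_\ell/T_\ell\to0$, so $\sum_\ell\mu_\ell|D_\ell(\omega)|\to0$ for $\omega\ne0$.

We have $\Gamma(0,\xi)=0$ and $1+e^{i\pi}=0$. Hence $\Gamma(\omega,\xi)\to0$ unless $\omega=2\xi$ and $\sin\omega\ne0$. This exceptional set is null by (4), and it contains no point with $\xi=0$. By (1) and dominated convergence, $S$ and $b$ tend to zero uniformly over all integer arguments.

Finally, separating the atoms at $0$ and $\pi$ gives

$$I(T')\ge1-\nu\{\pi\}-\int_{\xi\ne0,\pi}|\hat\mu(2\xi)|\,d\nu(\xi)-4\sum_\ell\frac{\mu_\ell}{T_\ell}.\tag{5}$$

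The right side tends to $1-\nu\{\pi\}>0$. So the hypothesis of Lemma 10(i) holds eventually along every such sequence, uniformly in $L$. This proves that $R_0$ exists. ∎

## C Proof of Theorem 6

Write $\Lambda=\log B$, $\lambda=\log(B/L)$ and $\operatorname{Cin}(x)=\int_0^{|x|}(1-\cos y)\,dy/y$. On $[0,\infty)$ this function is nondecreasing, $1$-Lipschitz, and at most $x^2/4$. With Euler's constant $\gamma$, it satisfies

$$\operatorname{Cin}(x)=\gamma+\log x+r(x),\qquad r(x)=\int_x^\infty\frac{\cos y}y\,dy=\operatorname{Re}\int_0^\infty\frac{i\,e^{x(i-y)}}{1+iy}\,dy\qquad(x>0).\tag{6}$$

The last form follows by rotating the contour, and shows that $|r(x)|\le1/x$.

### C.1 Preparations

**Lemma 11.** For integers $|x|\le L$, we have $|\Lambda k(x)-\Lambda+\operatorname{Cin}(x)|\le\varepsilon_0:=10^{-3}$.

**Proof.** We use two estimates of van der Corput [Tit86, Lemma 4.8 and Theorem 5.9], for a smooth real function $f$ on an interval of length $A$.

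- If $f'$ is monotone and $|f'|\le\pi$, then $\sum_je^{if(j)}=\int e^{if}+O(1)$.
- If $A\ge1$ and $0<\sigma\le f''\le2\sigma$, then $\sum_je^{if(j)}=O(A\sigma^{1/2}+\sigma^{-1/2})$.

The case $x=0$ is trivial, so let $x\ge1$. Put $h=\Lambda/m\le1$ and $f(s)=xe^{-hs}$ on $[0,m]$. The first estimate applies where $f\le\pi/h$.

On the remaining range, if it is nonempty, $\int\cos f=h^{-1}\int_{\pi/h}^x\cos y\,dy/y=O(1)$. Split this range into blocks $Y\le f\le2Y$, with $Y=2^l\pi/h\le x$. Each block has length at most $1/h$, and on it $h^2Y\le f''\le2h^2Y$. Its sum is therefore $O(\sqrt Y+1/(h\sqrt Y))=O(\sqrt Y)$. These bounds add up to $O(\sqrt x)$. Thus

$$\Lambda k(x)=\int_{x/B}^x\frac{\cos y}y\,dy+O\Big(\frac{\Lambda\sqrt x}m\Big)=\Lambda-\operatorname{Cin}(x)+O\Big(\frac{L^2}{B^2}+\frac{\Lambda\sqrt L}m\Big).$$

The error is at most $\varepsilon_0$ when the constant in Theorem 6 is large. ∎

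In particular, $k(x)\ge\lambda/(2\Lambda)$ for $|x|\le L$.

**Lemma 12.** For every $\ell\ge4$,

$$g_\ell:=\operatorname{Cin}(\ell-1)+\operatorname{Cin}(\ell)-\frac2{T_\ell}\sum_{x=-2}^{2\ell}\operatorname{Cin}(x)\ge\frac1{20}.$$

**Proof.** The terms with $|x|\le2$ add up to at most $2.5$. Summing the geometric series in (6) and using $|1-e^{i-y}|\ge\sin1$ gives

$$\Big|\sum_{x=3}^{2\ell}r(x)\Big|\le\frac{1/3+1/9}{\sin1}<0.53.$$

Together with $\log j!\le(j+\frac12)\log j-j+1$, this yields

$$\sum_{x=-2}^{2\ell}\operatorname{Cin}(x)\le T_\ell\big(\gamma+\log(2\ell)-1\big)+3.5-2.5\log(2\ell).$$

Consequently,

$$g_\ell\ge\Big[2-2\log2+\log\Big(1-\frac1\ell\Big)-\frac1{\ell-1}-\frac1\ell\Big]+\frac{5\log(2\ell)-7}{2\ell+3}.$$

The right side exceeds $0.051$ at $\ell=4$ and $0.28$ at $\ell=5$. For $\ell\ge6$, the bracket exceeds $0.06$ and the last term is positive. ∎

### C.2 Failure for Every Distribution

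Take $T'=L-1$ and $\ell_1=1$, so that $t_*=3$. Define $H(s)=\frac1{T'}\sum_{t=1}^{T'}\operatorname{Cin}(t-s)$. Its increments are

$$H(s+1)-H(s)=\big(\operatorname{Cin}(s)-\operatorname{Cin}(T'-s)\big)/T',$$

so $H$ is convex on $[1:T']$.

Fix a pretraining length $\ell$. By Jensen's inequality, $H(\ell+2)\le T_\ell^{-1}\sum_{s\le T_\ell}H(s)$. Since $T'-\ell-2\ge\ell+1$, we also have $H(\ell+3)\le H(\ell+2)+1/T'$. Lemmas 11 and 12 and the Lipschitz bound now give

$$\frac\Lambda{T'}\sum_{t\le T'}\langle p_t,a_\ell\rangle\ge-\frac1{T'}-4\varepsilon_0,\qquad\Lambda\langle p_3,a_\ell\rangle\le-\frac1{20}+4\varepsilon_0,\qquad\Lambda|\langle p_4-p_3,a_\ell\rangle|\le4+8\varepsilon_0.$$

For $T'\ge500$, these imply

$$\frac1{T'}\sum_{t\le T',\ t\ne3,4}\langle p_t-p_3,a_\ell\rangle\ge\frac1{40\Lambda}.$$

Multiply by $\mu_\ell k(T'-T_\ell)\ge\mu_\ell\lambda/(2\Lambda)$ and sum over $\ell$. Some $t\notin\{3,4\}$ must satisfy

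$$S(t,T')-S(3,T')\ge\frac\lambda{80\Lambda^2}=\frac1{80M_*}.$$

Lemma 10(ii) proves part (a).

### C.3 Success for the Uniform Distribution

For integers $|x|<L$, let $\phi(x)=\log(L/(1+|x|))\ge0$. Then $\sum_x\phi(x)^2=O(L)$. By Lemma 11 and (6), $\Lambda k(x)=\lambda+\phi(x)+O(1)$.

The coefficients of $a_\ell$ sum to zero, and $T_\ell\ge L/3$ on the support of $q$. Hence

$$\Lambda|\langle p_t,a_\ell\rangle|\le\phi(t-\ell-2)+\phi(t-\ell-3)+O(1).$$

Since $\mu_\ell\le2/K$, the Cauchy–Schwarz inequality gives $|b|=O(1/\Lambda)$ and $|S|=O(\lambda/\Lambda^2)$. Since $k\ge0$, we have $I\ge9/11$. Lemma 10(i) proves part (b). ∎

## D Proofs of Theorem 7 and Corollary 8

**Proof of Theorem 7.** Put $\varepsilon=\pi/(K\delta)$. By the hypothesis on $K$, we may assume that $d^2\varepsilon$ is below any fixed absolute constant.

Each $\omega\in\Omega$ occurs in the list defining $\delta$, as $(-\omega)-2(-\omega)$. Comparing it with $0$ and with $-\omega$ gives $|\omega|_{\mathbb T}\ge\delta$ and $|2\omega|_{\mathbb T}\ge\delta$.

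For $\ell\in[K:2K-1]$, define $v_\ell\in\mathbb C^{\Omega\times\Omega}$ by

$$v_\ell(\omega,\xi)=e^{i(\omega-2\xi)\ell}\Big(1-\frac{2D_\ell(\omega)}{1+e^{i\omega}}\Big).$$

The fraction has modulus at most $2/(T_\ell|\sin\omega|)\le\varepsilon$.

Let $\bar v=K^{-1}\sum_\ell v_\ell$ and $G=K^{-1}\sum_\ell v_\ell v_\ell^*$. The geometric-sum bound from Appendix B gives $\|\bar v\|_\infty\le2\varepsilon$, and shows that every entry of $G-\mathrm{Id}$ has modulus at most $4\varepsilon$. Thus $G$ is invertible and $\|G^{-1}\|_{\infty\to\infty}\le2$. The numbers $h_\ell=v_\ell^*G^{-1}\bar v$ satisfy

$$|h_\ell|\le8d^2\varepsilon,\qquad\sum_\ell(1-h_\ell)\,v_\ell=0.$$

Since $v_\ell(-\omega,-\xi)=\overline{v_\ell(\omega,\xi)}$, the second identity also holds with $\overline{h_\ell}$ in place of $h_\ell$, and hence with $\operatorname{Re}h_\ell$. Choose

$$q_\ell\propto T_\ell\,(1-\operatorname{Re}h_\ell)>0.$$

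Then $\sum_\ell\mu_\ell v_\ell=0$. So $\Gamma$ vanishes on $\Omega^2$, and $S\equiv0$.

The distribution $\mu$ is within $O(d^2\varepsilon)$ of uniform in total variation. Hence $\hat\mu(\omega)$ and $\hat\mu(2\omega)$ are $O(d^2\varepsilon)$ for $\omega\in\Omega$. Also $|D_\ell(\omega)|\le\varepsilon$ and $1/T_\ell\le\varepsilon$. By (1) and (5), $|b|=O(d^2\varepsilon)$ and $I\ge1-O(d^2\varepsilon)$. Lemma 10(i) applies with $g=1/2$, whatever $M$ is. ∎

**Proof of Corollary 8.** Draw $m=\lceil32\log(4L)\rceil$ frequencies independently and uniformly from $(\pi/2,\pi)$. For integers $x\ge1$,

$$\mathbb E\cos(\omega_jx)=-\frac{2\sin(\pi x/2)}{\pi x}<\frac14.$$

Hoeffding's inequality gives $\Pr(k(x)>1/2)\le e^{-m/32}$. So with probability at least $3/4$, we have $\|p_s-p_t\|^2=2-2k(s-t)\ge1$ for all distinct $s,t\le L$.

The list defining $\delta$ consists of the forms $0$, $\pm\omega_i$, $\pm3\omega_i$ and $\pm\omega_i\pm2\omega_j$ for $i\ne j$. These integer linear forms are all distinct. The difference of any two has a density on $\mathbb T$ bounded by an absolute constant, as one sees by conditioning on all but one frequency. A union bound gives $\delta\ge c/d^4$ with probability at least $3/4$.

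Fix frequencies for which both events hold, and apply Theorem 7 with $K=O(d^6)$. ∎

**Decoding over the whole vocabulary.** Let $V(t)=\sum_\ell\mu_\ell\sum_{s\le T_\ell}k(t-s)$. At $x=x_{t_*}$, formula (3) shows that the label's logit exceeds every trigger's by at least

$$\frac{\eta_V\tau}n\Big(V(t_*)+1-\frac1n\Big).$$

In Theorem 6, $V\ge0$. In Corollary 8, summing the geometric series gives $|V|\le(1+\max_{\omega\in\Omega}|\hat\mu(2\omega)|)/\sqrt2\le0.9$. In both cases the gap is positive. It stays positive for large $\eta_{KQ}$, since attention concentrates on $t_*$.

## E Proof of Theorem 9

**(a)** Consider the matrix supported on positional coordinates whose $2\times2$ block $(j,j+1)$ is $m$ times the rotation by $\omega_{j+1}$, for $j<m$. Its squared Frobenius norm is at most $2m^3$. At length $T_\ell$, it gives position $t$ the score

$$\sum_{j<m}\cos\big(\omega_jt-\omega_{j+1}(T_\ell+1)\big)=\sum_{j<m}\cos\big(\omega_j(t-\ell-2)\big).$$

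If $t\ne\ell+2$, then $t-\ell-2$ is an odd multiple of $2^v$ for some $v\le m-2$. The term $j=v+1$ is then zero. So this matrix is feasible, and $\|W^{\rm mm}\|_F^2\le2m^3$.

The minimizer is unique, so it is invariant under permutations of the triggers and of $F$. Each row indexed by a token coordinate therefore has norm at most $\sqrt{2m^3/M}$. The two tokens in a key contribute at most $\zeta=\sqrt{24m^3/M}<1/4$ to its score in absolute value.

A test input of length $T_\ell$, with $\ell\in\mathcal S$, has the same query vector as some pretraining input. The scores on the two inputs differ by at most $2\zeta$ at each position. So the midpoint leads by at least $1-4\zeta>0$.

**(b)** Let $\Theta=\{\omega-2\xi:\omega,\xi\in\Omega\}\cup\{2\xi:\xi\in\Omega\}$. This set contains $\Omega$. It does not contain $0$, because $\rho=0$ and the frequencies lie in $(0,\pi)$.

For $\theta\in\Theta$, the points $e^{i\theta j}$ with $0\le j\le\lceil\pi/|\theta|_{\mathbb T}\rceil$ lie in no open half-circle, so their convex hull contains $0$. Thus some nonzero polynomial of at most that degree, with nonnegative coefficients, vanishes at $e^{i\theta}$. Put

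$$K_0=1+\sum_{\theta\in\Theta}\big\lceil\pi/|\theta|_{\mathbb T}\big\rceil,$$

which is $O(d^2/\delta)$ when $\delta>0$. The coefficients of the product of these polynomials give probability weights $\psi_\ell$, on any $K_0$ consecutive integers, with $\sum_\ell\psi_\ell e^{i\theta\ell}=0$ for all $\theta\in\Theta$. Under $\psi$, the vectors $p_{\ell+2}-p_{\ell+4}$ and $p_{T_\ell}$ have mean zero, and so does their outer product.

Take the constraint with $t=\ell+4$. Average it over $\psi$ and over the independent tokens $o,z_{\ell+3},z_{\ell+4},z_{2\ell+2}$, and then sum over triggers. All positional terms vanish, leaving

$$\langle W^{\rm mm},Z\rangle\ge M,\qquad Z=\sum_{w\le M}(0;0;e_w-\beta)(0;e_w;\beta)^\top.$$

We have $\|Z-W^{\rm ind}\|_F\le2\sqrt{M/n}+M/n\le3\sqrt{M/n}$, and $\|W^{\rm mm}\|_F^2\le\|W^{\rm ind}\|_F^2=M$. Therefore $\langle W^{\rm mm},W^{\rm ind}\rangle\ge M-3M/\sqrt n$, and

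$$\|W^{\rm mm}-W^{\rm ind}\|_F^2\le6M/\sqrt n.$$

Embeddings have norm at most $\sqrt3$. When $n>(216M)^2$, every score therefore differs from its value under $W^{\rm ind}$ by less than $1/2$, so the answer has the highest score. ∎
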